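# THE LABEL COST OF ACTIVE LOCAL LEARNING AT THE PASSIVE RATE: A CHARACTERIZATION FOR EVERY VC CLASS, UP TO POLYLOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active local learner estimates the label of an expensive target by buying labels of other points. We determine, for every binary class of finite VC dimension, how many purchases it needs to attain the error rate $1/n$ of a learner that sees all $n$ pool labels. The target and the pool are independent draws from one arbitrary distribution, and all rates are up to polylogarithmic factors that depend on the class. Call a labeling $r$-**ambiguous** for a finite family $V$ of hypotheses if any $r$ of its labels are matched by a member of $V$ different from it. The required budget is the value of $r$ at which every $V$ has at most about $|V|/r$ such labelings. The same budget is necessary and sufficient under bounded label noise. Polylogarithmically many labels therefore suffice for halfspaces in three dimensions and for axis-aligned tree ensembles of fixed size and dimension. Halfspaces in five dimensions need nearly $n$ labels, and every intermediate exponent occurs for some class. Our learners may be improper, and we do not bound their running time.

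## 1 INTRODUCTION

Active learning tries to reach the accuracy of a fully labeled sample while paying for few of its labels. Without assumptions on the distribution, this is usually impossible. Even for intervals or halfplanes, learning a classifier with error $1/n$ can take $\Omega(n)$ labels (Dasgupta, 2004; Hanneke & Yang, 2015). Often, however, only one prediction is wanted, at a point whose own label is expensive or unavailable. An active local learner sees that point first and then decides which surrogate labels to buy (Backurs et al., 2020).

Anonymous (2027) study this problem under the name cost-aware active local learning (CALL) and ask when surrogates are cheaper than a direct query. For general classes they give a sufficient condition and a lower bound that is not shown to match it. The condition requires exact labels, and it requires agreement on the surrogates to force agreement at the target. For intervals on the line with an empty true interval, it fails at every target.

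This paper gives a necessary and sufficient condition when the target is random. We ask how many surrogate labels give nearly the accuracy of the whole labeled pool. In ordinary active learning, a single ambiguous labeling is an obstruction (Hegedüs, 1995). We show that a local learner tolerates such labelings, provided they are not too numerous relative to the hypotheses that produce them.

Theorem 2 makes this count a characterization, up to polylogarithmic factors, for every binary VC class. It also shows that bounded noise adds only a polylogarithmic cost, although each record can be read only once and the pool is no larger. Theorem 3 supplies the algorithm, and Theorem 4 the lower bound against all adaptive randomized learners. Theorem 5 evaluates the count for halfspaces and tree ensembles. It also shows that the dichotomy between logarithmic and linear cost in ordinary active learning does not hold for local learning.

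## 2 RELATED WORK

**Active local learning.** Backurs et al. (2020) evaluate a near-optimal Lipschitz function with a number of labels independent of its Lipschitz constant. Anonymous (2027) sharpen that bound and add prices. Both require all Lipschitz predictions to come from one member of the class. Like the disagreement search in CALL, we require only accuracy at the target. Blanc et al. (2020) study local evaluation of decision trees for monotone targets, and Hübotter et al. (2024) analyze queries directed at given targets in Gaussian process models.

**Combinatorial characterizations.** The extended teaching dimension controls exact learning from label queries up to a logarithmic factor (Hegedüs, 1995). Within an additive one, it is the least $r$ for which no $r$-ambiguous labeling exists. Hanneke & Yang (2015) relate it to the star number. For a fixed VC class in the realizable case, their minimax label complexity is $O(\log(1/\varepsilon))$ when the star number is finite and $\Omega(1/\varepsilon)$ otherwise. We know of no published characterization of this kind for local prediction.

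**Ideas used in the proofs.** Our query rule is related to Bayesian searches that identify a decision rather than a hypothesis (Golovin et al., 2010; Chen et al., 2017). Its analysis uses the one-inclusion graph of Haussler et al. (1994), with weights and subsampling as in Haussler (1995). Encoding a labeling by the mistakes of a sequential predictor comes from sample compression (Floyd & Warmuth, 1995). Our geometric examples parallel incidence bounds, which are nearly linear for boxes and for halfspaces in three dimensions, but not in five (Basit et al., 2021; Chan & Har-Peled, 2023).

## 3 METHODOLOGY

### 3.1 Preliminaries

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $v$, where $1\le v<\infty$. Fix a known noise bound $\eta\in[0,1/2)$ and put $\gamma=1/2-\eta$. A distribution on $\mathcal X\times\{0,1\}$ has *noise at most $\eta$* if some $f^\star\in\mathcal F$ satisfies $\Pr(Y\ne f^\star(X)\mid X)\le\eta$ almost surely. The realizable case is $\eta=0$.

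Draw $(X_0,Y_0),\dots,(X_n,Y_n)$ independently from this distribution. The learner sees the target $X_0$ and the pool $X_1,\dots,X_n$. It adaptively buys at most $q$ of $Y_1,\dots,Y_n$, whatever answers it receives, and returns $\widehat y$. It may use randomness. Define

$$\varepsilon_\eta(n,q)=\inf_{\text{learners}}\ \sup_{\text{distributions with noise at most }\eta}\ \Pr\{\widehat y\ne f^\star(X_0)\}.$$

This quantity is nonincreasing in $n$ and $q$. The notation $\widetilde O$ and $\widetilde\Omega$ hides constants and fixed powers of $\log(n+1)$, which may depend on $\mathcal F$ and $\eta$. Logarithms are natural unless marked otherwise. Throughout,

$$L=v\log(2n+2).$$

A *finite pool* $U$ is an indexed list of points, possibly with repetitions, and $\mathcal F|_U$ is the set of labelings that $\mathcal F$ induces on its indices. Our learners depend on the unlabeled points only through this finite set. We make the usual assumption that this dependence is measurable.

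### 3.2 The Ambiguity Density

**Definition 1.** *Let $V\subseteq\{0,1\}^U$ and let $r\ge1$ be an integer. A labeling $g\in\{0,1\}^U$ is $r$-ambiguous for $V$ if, for every $S\subseteq U$ with $|S|\le r$, some $f\in V\setminus\{g\}$ agrees with $g$ on $S$. Write $\mathrm{Amb}_r(V)$ for the set of these labelings. The ambiguity density of $\mathcal F$ is*

$$\mathsf A(n,r)=\max_{|U|\le n}\ \max_{\varnothing\ne V\subseteq\mathcal F|_U}\ \frac{r\,|\mathrm{Amb}_r(V)|}{|V|}.$$

An ambiguous labeling need not belong to the class. Its existence forces $|V|>r$, since one index can exclude any given competitor. For indicators of single points and $r\ge2$, only the zero labeling can be ambiguous, so $\mathsf A(n,r)\le1$. For indicators of lines, a point on many lines gives an ambiguous labeling, and there can be many such points.

**Theorem 2.** *Let $\mathcal F$ be a binary class of finite VC dimension, let $\eta\in[0,1/2)$, and let $q(n)\ge1$ be nondecreasing. The following are equivalent.*

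1. *Some budget $q'(n)=\widetilde O(q(n))$ gives $\varepsilon_0(n,q'(n))=\widetilde O(1/n)$.*
2. *Some budget $q'(n)=\widetilde O(q(n))$ gives $\varepsilon_\eta(n,q'(n))=\widetilde O(1/n)$.*
3. *Some $r(n)=\widetilde O(q(n))$ gives $\mathsf A(n,r(n))=\widetilde O(1)$.*

We call $q$ *sufficient* when these statements hold.

**Remark.** If each pool label costs $c_s$, a sufficient budget costs $\widetilde O(c_sq(n))$ on every run. This is the amount to compare with the target's price. The guarantee also covers adaptive acquisition among $n$ expensive candidates drawn independently from the pool distribution. Fix the learner's random choices for each candidate in advance. The expected number of candidates with a wrong estimate is then $\widetilde O(1)$, and no acquisition rule can encounter more of them.

### 3.3 Active Local Learning by Two-Sided Search

We adjoin the target $x$ to the pool, obtaining a finite pool $U$ with $n$ indices. The minimax theorem lets us assume a known prior on the true labeling $f\in\mathcal F|_U$ and on the noise rates. The search keeps two posteriors, $P_0$ and $P_1$, obtained by conditioning on the purchased labels and on $f(x)=0$ or $f(x)=1$. An unlikely answer at $x$ thus receives as much attention as a likely one.

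Let $b_i(z)$ be a most likely value of $f(z)$ under $P_i$, and let $a_i(z)=P_i\{f(z)\ne b_i(z)\}$. Set

$$Q=\frac{2(r+v)}{\gamma},\qquad T=\left\lceil\frac{QL}{\gamma^2}\right\rceil\lceil\log_2n\rceil .$$

An unqueried index $z\ne x$ has *type $i$* if $a_i(z)>1/Q$. If this holds for both values of $i$, we assign type 0. An unqueried index $z\ne x$ of neither type is a *comparison* if $b_0(z)\ne b_1(z)$.

**Algorithm 1** Two-sided search

**Require:** Pool $U$, target $x$, prior, parameters $Q$ and $T$
**Ensure:** An estimate of $f(x)$

1. If one value of $f(x)$ has posterior probability one, return it.
2. If no type-0, type-1, or comparison index remains, declare a *stall* and return a most probable value of $f(x)$.
3. Query the first such index $z$. If it is a comparison, record a vote for the side $i$ with $b_i(z)=Y_z$.
4. If $T$ queries have had type $i$, return $1-i$.
5. If $T$ queries have been comparisons, return a side with the most votes.
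6. Update the posteriors and go to step 1.

The search buys at most $3T$ labels. Steps 4 and 5 rarely err, so the main difficulty is a stall. At a stall, the two posteriors concentrate near labelings that agree on every unqueried surrogate. Section A charges the error to pairs of such labelings, summed over all targets, and bounds the total by the ambiguity density.

**Theorem 3.** *There is a universal constant $C$ such that, for all $n\ge2$, $r\ge1$, and $q\ge C\gamma^{-3}(r+v)L^2$,*

$$\varepsilon_\eta(n-1,q)\le\frac{C\gamma^{-2}vL^3\,\bigl(1+\mathsf A(n,r)\bigr)}{n}.$$

### 3.4 A Lower Bound on Query Cost

A learner that reads few labels cannot distinguish an ambiguous labeling from many of the hypotheses that imitate it. Those hypotheses inherit its mistakes. A hypothesis with few mistakes can inherit them from only a few labelings, which gives the following converse. Section B contains the proof.

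**Theorem 4.** *Let $n\ge2$ and $K\ge1$. Suppose $\varepsilon_0(t,q)\le K/(t+1)$ for all $1\le t<n$, and put $M=1+3K\log n$. Then*

$$\mathsf A(n,r)\le8L(4M+1)^v\qquad\text{for every integer }r\ge16(q+1)ML.$$

*Proof of Theorem 2.* Theorem 3 and monotonicity in $n$ show that (3) implies (2). Since $\varepsilon_0\le\varepsilon_\eta$, (2) implies (1). Now assume (1). After enlarging the bounds, we have a nondecreasing $q'(n)=\widetilde O(q(n))$ and a nondecreasing $K(n)=\widetilde O(1)$, with $K(n)\ge1$ and $\varepsilon_0(n,q'(n))\le K(n)/(n+1)$. Then $\varepsilon_0(t,q'(n))\le K(n)/(t+1)$ for $t<n$, and Theorem 4 gives (3). □

## 4 APPLICATIONS

Theorem 2 reduces the learning problem to a count that involves no target, distribution, noise, or algorithm. Section C evaluates it in the following cases.

**Theorem 5.** *For every fixed $\eta\in[0,1/2)$:*

- *(a) For halfspaces in $\mathbb R^d$ with $d\le3$, polylogarithmically many labels give error $\widetilde O(1/n)$.*
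- *(b) For fixed $d$ and $k$, the same holds for Boolean functions of $k$ coordinate thresholds on $\mathbb R^d$. This includes axis-aligned decision trees and tree ensembles with at most $k$ splits in total.*
- *(c) For halfspaces in $\mathbb R^d$ with $d\ge5$, and for intersections of two halfplanes, $q$ is sufficient if and only if $q(n)=\widetilde\Omega(n)$.*
- *(d) For every $\beta\in(0,1)$, there is a VC class for which $q$ is sufficient if and only if $q(n)=\widetilde\Omega(n^\beta)$.*

**Remark.** The classes in (a) with $d\ge2$ and in (b) with $k\ge2$ have infinite star number. A learner that buys its labels before seeing the target therefore needs $\widetilde\Omega(n)$ of them for the same error. For halfspaces in $\mathbb R^3$, labeling a whole pool takes linearly many queries even when comparison queries are allowed (Kane et al., 2017).

## 5 CONCLUSION

For every binary VC class, the ambiguity density determines, up to polylogarithmic factors, how many surrogate labels attain the passive error rate at a random target. The answer is the same under bounded noise. Our bounds need not match when the allowed error is polynomially larger than $1/n$, because Theorem 4 loses a power $v$. We also leave open halfspaces in $\mathbb R^4$, unequal prices within the pool, and efficient implementations.

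## REFERENCES

Anonymous. Cost-aware active local learning. Submitted to ICLR, 2027.

A. Backurs, A. Blum, and N. Gupta. Active local learning. *COLT*, 2020.

A. Basit, A. Chernikov, S. Starchenko, T. Tao, and C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. *Forum of Mathematics, Sigma*, 9, 2021.

G. Blanc, N. Gupta, J. Lange, and L.-Y. Tan. Estimating decision tree learnability with polylogarithmic sample complexity. *NeurIPS*, 2020.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

T. M. Chan and S. Har-Peled. On the number of incidences when avoiding an induced biclique in geometric settings. *SODA*, 2023.

Y. Chen, S. H. Hassani, and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. *AISTATS*, 2017.

S. Dasgupta. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.

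G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*, 2002.

S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21, 1995.

D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

J. Hübotter, B. Sukhija, L. Treven, Y. As, and A. Krause. Transductive active learning: Theory and applications. *NeurIPS*, 2024.

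D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

## A PROOFS FOR TWO-SIDED SEARCH

We use two standard facts about a set $G$ of binary labelings with VC dimension at most $v$. By Sauer's lemma, it has at most $(k+1)^v$ restrictions to any $k$ indices, and hence fewer than $e^L$ when $k\le n$. By Haussler et al. (1994), it contains at most $v|G|$ *edges*, meaning pairs of labelings that differ at exactly one index.

### A.1 The total weight of concentrated measures

Let $|U|\le n$, let $\pi$ be a distribution on $V_0=\mathcal F|_U$, and let $R\subseteq U$. Put $s=2(r+v)$. A measure $\mu$ on $V_0$ is *centered at* $g\in\{0,1\}^R$ if

$$\mu\{f:f(z)\ne g(z)\}\le\mu(V_0)/s\qquad\text{for all }z\in R.$$

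A sum of measures centered at $g$ is centered at $g$. Let $w(g)$ be the largest total mass of a measure $\mu\le\pi$ centered at $g$.

**Lemma 6.** *Summing over the edges of $\{0,1\}^R$,*

$$\sum_{\{g,g'\}}\min\{w(g),w(g')\}\le v\bigl(5+10L^2\mathsf A(n,r)\bigr).$$

*Proof.* We may assume $R\ne\varnothing$. Let $G=\{g:w(g)>0\}$. Since $v+1<s$, a union bound shows that every $g\in G$ agrees with some member of $V_0$ on any $v+1$ indices. Thus $G$ has VC dimension at most $v$, and $|G|\le e^L$. Applying the edge bound to each set $\{g:w(g)\ge u\}$ and integrating over $u\in(0,1]$ gives

$$\sum_{\{g,g'\}}\min\{w(g),w(g')\}\le v\sum_gw(g).$$

Write $\pi_R$ for the law of $f|_R$. Labelings with $w(g)\le4\pi_R(g)$ contribute at most 4 to $\sum_g w(g)$. For the others, define

$$G_u=\{g:w(g)\ge u,\ w(g)>4\pi_R(g)\}.$$

If $g\in G_u$ and $S\subseteq R$ has size at most $r$, then

$$\pi\{f:f|_S=g|_S,\ f|_R\ne g\}\ge w(g)(1-r/s)-w(g)/4\ge u/4.$$

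Let $V$ be the set of values in $m=\lceil4r\log(2n+2)/u\rceil$ independent draws from $\pi_R$. There are at most $(n+1)^r$ choices of $S$. Hence $g$ fails to be $r$-ambiguous for $V$ with probability at most $(n+1)^re^{-mu/4}\le1/2$. Therefore

$$|G_u|\le2\,\mathbb E|\mathrm{Amb}_r(V)|\le\frac{2m}{r}\,\mathsf A(n,r)\le\frac{10L\,\mathsf A(n,r)}{u}.$$

Use $|G_u|\le e^L$ for $u\le e^{-L}$ and the last bound otherwise. The remaining labelings then contribute $\int_0^1|G_u|\,du\le1+10L^2\mathsf A(n,r)$. □

### A.2 Reduction to a known prior

Fix $U$ with $n$ indices and consider the following game. The adversary chooses $f\in V_0$ and $\theta\in[0,\eta]^U$. The labels $Y_z$ are independent, with $\Pr\{Y_z\ne f(z)\}=\theta_z$. For each $x\in U$, the learner chooses a decision tree of depth at most $3T$ that does not read $Y_x$. Its loss is the expected number of indices $x$ whose tree fails to return $f(x)$.

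The loss is affine in each $\theta_z$, so we may restrict the adversary to $\theta\in\{0,\eta\}^U$. The game is then finite. Put $\ell=\lceil L/\gamma^2\rceil$. We show that, for every prior on $(f,\theta)$, Algorithm 1 has loss at most

$$B=18+64\,\ell v\bigl(5+10L^2\mathsf A(n,r)\bigr). \tag{1}$$

The minimax theorem then gives a randomized strategy with loss at most $B$ for every $(f,\theta)$.

This implies Theorem 3. Given a target and $n-1$ pool points, permute all $n$ points uniformly and use the strategy for the resulting list. Conditional on that list, the target's position is uniform and the labels follow the law in the game. The error is therefore at most $B/n$. Both $B$ and $3T$ have the stated orders.

For the rest of this section, fix a prior and let $\pi$ be its marginal on $f$. For every transcript $\tau$ of queries and answers, and every unqueried $z$,

$$\Pr\{Y_z\ne f(z)\mid f,\tau\}\le\eta. \tag{2}$$

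This follows by conditioning also on $\theta$.

### A.3 Errors at the query limits

Fix $x$. Step 1 never errs. For steps 4 and 5, condition on $f(x)=i$, so that the law of $f$ given the transcript is $P_i$.

Consider a type-$i$ query $z$, and write $a=a_i(z)\in(1/Q,1/2]$. Let $p$ be the probability that $Y_z\ne b_i(z)$. Let $p_1$ and $p_0$ be this probability given $f(z)\ne b_i(z)$ and given $f(z)=b_i(z)$, respectively. By (2), $p_1-p=(1-a)(p_1-p_0)\ge\gamma$. Data processing and Pinsker's inequality bound the mutual information at this transcript:

$$I(f;Y_z)\ge I(f(z);Y_z)\ge a\,\mathrm{KL}(p_1\,\|\,p)\ge2\gamma^2/Q.$$

The entropy of $P_i$ always lies in $[0,L]$, and no query increases it in expectation. From any transcript, the expected number of further type-$i$ queries is thus at most $QL/(2\gamma^2)$. By Markov's inequality, $\lceil QL/\gamma^2\rceil$ further such queries occur with probability at most $1/2$. Applying this $\lceil\log_2n\rceil$ times shows that step 4 errs with probability at most $1/n$.

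Given the past, a comparison votes against $i$ with probability at most $\eta+1/Q\le1/2-\gamma/2$. If the search stops early, pad the votes to length $T$ with votes for $i$. By the Azuma-Hoeffding inequality, step 5 errs with probability at most $e^{-\gamma^2T/2}\le1/n$.

Summed over $x$, these two steps contribute at most 2 to the loss.

### A.4 Errors at a stall

Let $\mathcal T_x$ be the set of transcripts at which the search for $x$ stalls. For $\tau\in\mathcal T_x$, define

$$\mu_{\tau,i}(f)=\Pr\{\text{the truth is }f\text{ and the search ends at }\tau\}\,\mathbf 1\{f(x)=i\},\qquad m_\tau=\min_i\mu_{\tau,i}(V_0).$$

Stalls contribute exactly $\sum_x\sum_{\tau\in\mathcal T_x}m_\tau$ to the loss. For fixed $x$ and $i$, we also have $\sum_{\tau\in\mathcal T_x}\mu_{\tau,i}\le\pi$.

**The queried labels are nearly determined.** Let $S_\tau$ be the queried set, and fix $\widehat f_\tau\in V_0$ with the fewest disagreements with the answers. Call $f$ *distant* if it differs from $\widehat f_\tau$ at more than $\ell$ indices of $S_\tau$. We claim that, for each $x$, the search stalls with a distant truth with probability at most $1/n$.

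Fix $(f,\theta)$ and $f'\in V_0$. At each query where $f'\ne f$, put $\xi=1$ if the answer agrees with $f'$, and $\xi=-1$ otherwise. Its conditional mean is at most $-2\gamma$, so Hoeffding's lemma gives $\mathbb Ee^{2\gamma\xi}\le e^{-2\gamma^2}$ given the past. If $k$ counts these queries, then $\exp(2\gamma\sum\xi+2\gamma^2k)$ is a supermartingale starting at one. If $f'=\widehat f_\tau$ and $f$ is distant, then $\sum\xi\ge0$ and $k>\ell$, so the final value is at least $e^{2L}$. This has probability at most $e^{-2L}$. A union bound over $f'$ proves the claim.

Call $\tau$ *regular* if the distant labelings have mass at most $m_\tau/16$ under $\mu_{\tau,0}+\mu_{\tau,1}$. By the claim, the other transcripts contribute at most $16/n$ for each $x$, and at most 16 in total.

**Subsampling removes the remaining noise.** Form $R\subseteq U$ by keeping each index independently with probability $\rho=1/(16\ell)$. This set is used only in the analysis. Let $\mu'_{\tau,i}$ be the restriction of $\mu_{\tau,i}$ to labelings that equal $\widehat f_\tau$ on $S_\tau\cap R$.

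For regular $\tau$, the expected fraction of mass removed is at most $1/16+\rho\ell=1/8$. Each side therefore loses more than half its mass with probability at most $1/4$. Say that a regular $\tau\in\mathcal T_x$ *survives* if $x\in R$ and both sides retain at least half their mass. Since $x\notin S_\tau$, this happens with probability at least $\rho/2$.

For a surviving $\tau$, define $g_{\tau,i}\in\{0,1\}^R$ by

$$g_{\tau,i}(z)=\begin{cases}i,&z=x,\\ \widehat f_\tau(z),&z\in S_\tau,\\ b_i(z),&\text{otherwise.}\end{cases}$$

At a stall, every index in the last case has $b_0(z)=b_1(z)$ and $a_i(z)\le1/Q$. Hence $\{g_{\tau,0},g_{\tau,1}\}$ is an edge in direction $x$. The fraction of $\mu'_{\tau,i}$ that differs from $g_{\tau,i}$ at any given index is at most $2/Q\le1/s$. Thus $\mu'_{\tau,i}$ is centered at $g_{\tau,i}$.

Now fix an edge $\{g_0,g_1\}$ in direction $x$, with $g_i(x)=i$. Sum $\mu'_{\tau,i}$ over the surviving transcripts that produce this edge. They all belong to $\mathcal T_x$, so the sum is at most $\pi$. It is centered at $g_i$ and has mass at least $\frac12\sum m_\tau$. Consequently $\frac12\sum m_\tau\le\min\{w(g_0),w(g_1)\}$. Summing over edges, applying Lemma 6, and averaging over $R$ gives

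$$\frac\rho4\sum_x\ \sum_{\tau\in\mathcal T_x\text{ regular}}m_\tau\le v\bigl(5+10L^2\mathsf A(n,r)\bigr).$$

Adding the contributions 2 and 16 proves (1) and Theorem 3. □

## B PROOFS FOR THE LOWER BOUND ON QUERY COST

**Lemma 7.** *Let $|U|\le n$, $V\subseteq\mathcal F|_U$, and $r\ge v+1$. Then $\mathrm{Amb}_r(V)$ has VC dimension at most $v$. For each $g\in\mathrm{Amb}_r(V)$, there is a distribution $P_g$ on $V\setminus\{g\}$ with*

$$P_g\{f:f(z)\ne g(z)\}\le L/r\qquad\text{for all }z\in U. \tag{3}$$

*In particular, $P_g(f)\le L/r$ for every $f$.*

*Proof.* Any $v+1$ indices shattered by $\mathrm{Amb}_r(V)$ would be shattered by $V$. Suppose no distribution satisfies (3). By the minimax theorem, there is a distribution on $U$ under which each $f\in V\setminus\{g\}$ differs from $g$ with probability greater than $L/r$. After $r$ independent draws, some such $f$ agrees with $g$ on all of them with probability at most $|V|e^{-L}<1$. This contradicts ambiguity. The last claim holds because each $f\ne g$ differs from $g$ at some index. □

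*Proof of Theorem 4.* Fix $U$ with $|U|\le n$ and $V\subseteq\mathcal F|_U$. Let $G=\mathrm{Amb}_r(V)$, which we may assume is nonempty. Since $r\ge16L\ge v+1$, Lemma 7 applies.

**A sequential predictor.** For each $1\le t<n$, choose a learner with pool size $t$, budget $q$, and worst-case realizable error at most $(3/e)K/(t+1)$. Order $U$ uniformly at random and predict 0 at the first index. At position $t+1$, draw a pool of $t$ indices independently and uniformly from the first $t$, and run the corresponding learner.

Condition on the set of the first $t+1$ indices. The target and pool then have the law of independent uniform draws from this set, conditioned on the target index not occurring in the pool. That event has probability $(t/(t+1))^t\ge1/e$. For every $f\in V$, the error probability at this position is therefore at most $3K/(t+1)$. The expected number of mistakes on $f$ is at most $1+3K\log n=M$.

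Once all random choices are fixed, each prediction is a decision tree that reads at most $q$ earlier labels. For any $y\in\{0,1\}^U$, let $E(y)$ be the set of indices predicted wrongly when the labels are $y$. Fix the random choices so that

$$\frac1{|G|}\sum_{g\in G}\mathbb E_{f\sim P_g}|E(f)|\le M.$$

Then $G'=\{g\in G:\mathbb E_{f\sim P_g}|E(f)|\le2M\}$ contains at least half of $G$.

**Each labeling passes its mistakes to many hypotheses.** Say that $f\in V$ *records* $g\in G'$ if $E(g)\subseteq E(f)$ and $|E(f)|\le4M$.

Let $g\in G'$ and $x\in E(g)$. If $f$ agrees with $g$ at $x$ and at the indices read when predicting $g(x)$, then $x\in E(f)$. By (3),

$$P_g\{x\notin E(f)\}\le\frac{(q+1)L}{r}\le\frac1{16M}.$$

It follows that $|E(g)|/2\le\mathbb E_{P_g}|E(f)|\le2M$. A union bound over $E(g)$ now gives $P_g\{E(g)\not\subseteq E(f)\}\le1/4$. Markov's inequality gives $P_g\{|E(f)|>4M\}\le1/2$. Thus $f\sim P_g$ records $g$ with probability at least $1/4$. Each hypothesis has probability at most $L/r$, so at least $r/(4L)$ hypotheses record $g$.

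**Each hypothesis records few labelings.** Suppose $f$ records distinct labelings $g$ and $g'$. At the first index where they differ, the predictor gives both the same answer. That index lies in $E(g)\cup E(g')\subseteq E(f)$. The labelings recorded by $f$ therefore have distinct restrictions to $E(f)$. By Lemma 7 and Sauer's lemma, there are at most $(4M+1)^v$ of them.

Counting recording pairs in both ways gives

$$\frac{|G|}{2}\cdot\frac r{4L}\le|V|(4M+1)^v,$$

which is the stated bound. □

## C PROOFS FOR THE APPLICATIONS

### C.1 Halfspaces in three dimensions

It suffices to treat $d=3$, where $v=4$. Every halfspace labeling of a finite pool is given by the signs of $\langle w,(z,1)\rangle$ for some $w\in\mathbb R^4$, with no value equal to zero. Each prescribed label confines $w$ to an open halfspace. By Helly's theorem, a finite set of prescribed labels is realizable whenever every five of them are.

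**Lemma 8.** *Let $G$ and $V$ be sets of halfspace labelings of a finite pool in $\mathbb R^3$, and let $j\ge0$ be an integer with $|G|\le(5/4)^j$. Suppose each $g\in G$ agrees with some member of $V$ on every set of at most $6j$ indices. Then $|G|\le(j+1)|V|$.*

*Proof.* We use induction on $j$. We may assume that $G$, and hence $V$, is nonempty. This settles $j=0$.

We first choose a center, by a Helly argument of the kind used by Bousquet et al. (2020). Wherever more than $4/5$ of $G$ share a label, prescribe that label. Any five prescriptions are met by a member of $G$, so one halfspace labeling $g_0$, with vector $w_0$, meets them all. At every index, at most $4/5$ of $G$ differ from $g_0$.

The points $p_z=(z,1)/\langle w_0,(z,1)\rangle$ lie in a three-dimensional affine space. A labeling with vector $w$ differs from $g_0$ at $z$ exactly when $\langle w,p_z\rangle<0$. Keep one index for each vertex of their convex hull. A polytope of dimension at most three has a planar graph, and so has a vertex of degree at most five. Repeatedly delete such a vertex and take the hull of the remaining vertices. List the indices in reverse order of deletion. Each listed $z$ then has a set $N_z$ of at most five neighbors in the hull of itself and its predecessors.

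Every halfspace labeling other than $g_0$ differs from $g_0$ at a listed index. Let $G_z$ and $V_z$ contain the members of $G$ and $V$ whose first such index is $z$. Then $|G_z|\le(5/4)^{j-1}$.

Suppose $f\in V$, with vector $w$, agrees with some $g\in G_z$ on $\{z\}\cup N_z$. Then $\langle w,\cdot\rangle$ is negative at $p_z$ and positive at its neighbors. So $p_z$ is its unique minimizer on that hull. A negative predecessor would have a decreasing edge path to $p_z$, and this path would pass through a negative neighbor. Hence no predecessor is negative, and $f\in V_z$.

Adding these at most six indices to any set of at most $6(j-1)$ indices shows that $(G_z,V_z)$ satisfies the hypothesis for $j-1$. Therefore $|G|\le1+\sum_zj|V_z|\le(j+1)|V|$. □

Take $j=\lceil4\log_{5/4}(n+1)\rceil$ and $r=6j$. By Helly's theorem, every member of $\mathrm{Amb}_r(V)$ is a halfspace labeling, so there are at most $(n+1)^4$ of them. Lemma 8 gives $\mathsf A(n,r)\le r(j+1)=O(\log^2n)$. Theorem 2 now proves Theorem 5(a). □

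### C.2 Tree ensembles

The class consists of the functions

$$f(z)=\phi\bigl(\mathbf 1\{z_{i_1}\le t_1\},\dots,\mathbf 1\{z_{i_k}\le t_k\}\bigr),\qquad\phi:\{0,1\}^k\to\{0,1\}.$$

It has at most $2^{2^k}(d(n+1))^k$ labelings on $n$ points, so its VC dimension is finite. On a pool of size at most $n$, replace each coordinate by its rank among the distinct values. Thresholds may then be taken in $\{0,\dots,2^h-1\}$, where $h=\lceil\log_2(n+1)\rceil$. Fix one representation for each $f\in V$.

A *box* specifies $\phi$, the coordinates $i_1,\dots,i_k$, and a dyadic interval for each threshold. Each $f$ lies in $(h+1)^k$ boxes. A box *determines* $z$ if each of its tests at $z$ is constant as the threshold ranges over its interval. All members of the box then give $z$ the same label.

Put $W=2^{2^k}\bigl(d(1+4hL)\bigr)^k$, $r=\lfloor WL\rfloor+1$, and $G=\mathrm{Amb}_r(V)$. Fix an order of the pool. Predict each label by the majority among members of $G$ consistent with the earlier labels (Littlestone, 1988). Let $J(g)$ be the set of mistakes on $g\in G$. Each mistake at least halves the consistent set, so Lemma 7 gives $|J(g)|\le\log_2|G|\le2L$.

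Fix $g\in G$. Map each $f\in V$ to a box by enlarging each threshold to the largest dyadic interval on which its test is constant at every $z\in J(g)$. This box determines all of $J(g)$. For coordinate $i$, the chosen interval is either the whole range or a child of an interval containing both $z_i-1$ and $z_i$ for some $z\in J(g)$. There are at most $1+2h|J(g)|$ such intervals, so at most $W$ boxes occur.

Assign to $g$ a box that occurs with $P_g$-probability at least $1/W>L/r$. By (3), its label agrees with $g$ at every index that it determines.

This assignment is injective. If distinct $g$ and $g'$ received the same box, their first differing index would lie in $J(g)\cup J(g')$. The box would determine that index and agree with both labelings there, a contradiction. Hence $|G|\le(h+1)^k|V|$. Both $r$ and $\mathsf A(n,r)$ are polylogarithmic, which proves Theorem 5(b). □

### C.3 Halfspaces in five dimensions

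We use a grid of the kind introduced by Elekes (2002). Given $r\ge1$, put $s=r+1$ and $k=\lfloor\sqrt{n/s}\rfloor$, and suppose $k\ge2$. Let $U=\{1,\dots,k\}\times\{1,\dots,ks\}$. Let $V$ contain the indicators of the lines $y=ax+b$ that meet $U$ and have slope $a\in\{1,\dots,s\}$. Their intercepts are integers with $|b|<ks$, so $|V|\le2ks^2$.

Take $p=(x,y)\in U$ with $x<k$ and $y\le(k-1)s$. Each of the $s$ lines through $p$ contains another grid point, $(x+1,y+a)$, and no two of them share a point other than $p$. Any $r$ other points therefore miss one of these lines. So the indicator of $p$ is $r$-ambiguous, and

$$\frac{r\,|\mathrm{Amb}_r(V)|}{|V|}\ge\frac{r(k-1)^2s}{2ks^2}\ge\frac k{16}.$$

On $U$, each line coincides with the strip $(y-ax-b)^2\le1/2$. This is an intersection of two halfplanes. It is also a halfspace in the coordinates $(x,y,x^2,xy,y^2)$, a lifting due to Erickson (see Chan & Har-Peled, 2023, Remark 3.11). For both classes, $\mathsf A(n,r(n))=\widetilde O(1)$ thus forces $r(n)=\widetilde\Omega(n)$. Conversely, $\mathsf A(n,n)=0$. Theorem 2 gives Theorem 5(c). □

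### C.4 Intermediate exponents

Put $c=\lceil5/(1-\beta)\rceil$. For each sufficiently large power of two $u$, take a separate block of $u^2$ points and $m=\lceil u^{1+\beta}\rceil$ random subsets of it. Each subset contains each point independently with probability $1/u$. With probability tending to one:

1. Every point lies in between $u^\beta/2$ and $3u^\beta$ subsets.
2. Every subset contains at least two of the first $\lceil u\log^2u\rceil$ points.
3. Any two points lie together in at most $c$ subsets.
4. Any $a$ points and $b$ subsets, with $1\le a\le u$ and $b\ge1$, have at most $12(a+b)\log(2a)$ incidences.

The first two properties follow from Chernoff and union bounds. The third fails with probability at most $u^4(m/u^2)^{c+1}=o(1)$. For the fourth, put $t=12(a+b)\log(2a)$. A fixed choice violates it with probability at most

$$\left(\frac{eab}{ut}\right)^t\le\left(\frac a{2u}\right)^t\le u^{-4(a+b)},$$

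because $\log(2a)\log(2u/a)\ge\frac12(\log2)\log u$. There are at most $u^{2(a+b)}$ choices, so the sum over $a$ and $b$ tends to zero.

Fix blocks with these properties, and let $\mathcal F$ contain the indicators of all their subsets. Property 3 gives $v\le2+\log_2c$.

**Upper bound.** Let $r=\lceil3n^\beta+24\log(2n)\rceil+c+2$. Fix a pool of size at most $n$ and a family $V$, and choose one subset representing each member of $V$. An ambiguous labeling is constant on copies of the same point. It cannot be positive at two distinct points, since those points and $c$ further indices would exclude every competitor. It is therefore zero or the indicator of one point. By the same reasoning, that point lies in at least $r$ members of $V$.

By property 1, blocks with $u\le n$ contain no such point. Suppose a block with $u>n$ contains $a\ge1$ such points and $b$ of the chosen subsets. Property 4 gives $ra\le12(a+b)\log(2n)$, and hence $ra\le24b\log(2n)$. Summing over blocks and including the zero labeling gives $\mathsf A(n,r)\le1+24\log(2n)$. Thus every $q(n)=\widetilde\Omega(n^\beta)$ is sufficient.

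**Lower bound.** Suppose $q$ is sufficient. By Theorem 4, there is a constant $\alpha\ge2$ such that, for large $n$,

$$\mathsf A(n,r)\le(\log n)^\alpha\qquad\text{whenever }r\ge q(n)(\log n)^\alpha .$$

Put $\kappa=(\log n)^{\alpha+1}$, and choose a power of two $u$ with $n/(2\kappa)<u\le n/\kappa$. For large $n$, we have $\lceil u\log^2u\rceil\le n\le u^2$. Take the first $n$ points of this block as the pool, and let $V$ contain the restrictions of its $m$ subsets.

Let $r=\lfloor u^\beta/(4c)\rfloor$. Each pool point lies in at least $u^\beta/2$ subsets, and any $r$ other points exclude at most $cr$ of them. By property 2, a remaining subset contains a second pool point. All $n$ point indicators are therefore $r$-ambiguous, so for large $n$,

$$\mathsf A(n,r)\ge\frac{rn}{m}\ge\frac{\kappa}{16c}>(\log n)^\alpha .$$

Hence $q(n)(\log n)^\alpha>r=\widetilde\Omega(n^\beta)$, which proves Theorem 5(d). □
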